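# On the Optimal Convergence Time of Sinusoidal Nash Seeking with Lipschitz Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

In sinusoidal Nash seeking, each node perturbs its action with a sine wave and correlates that wave with its payoff. Hanif, Tembine, Assaad and Zeghlache bounded the convergence time of the limiting Ordinary Differential Equation (ODE), with constants that depend on the number $N$ of nodes in an unspecified way. We determine how this time grows under the best constant tuning. The worst case is taken over diagonally dominant games whose expected payoffs are bounded and Lipschitz with fixed constants, and frequencies are at most one.

Let $\epsilon$ be the accuracy and $L=\log(1/\epsilon)$. With a common perturbation amplitude, the optimal time is
$$\big((1+o(1))\,L\log L\big)^N\qquad\text{as } L\to\infty \text{ and } N/L\to\infty .$$
It is attained by periods built from the small primes. With arbitrary amplitudes, the time is still at least $(cL)^N$ for small $\epsilon$ and $N\ge L$. The lower bounds hold already for games with dominant actions. They use the fact that higher derivatives in the other nodes' actions are not uniformly bounded. On the same class, with bounded i.i.d. payoff noise and fixed accuracy, random perturbations need only $O(\log N)$ steps.

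## 1. Introduction

Consider $N$ non-cooperative nodes. Node $j$ chooses a scalar action $a_j$ and receives a payoff $r_j(\mathbf S,\mathbf a)$, which depends on a random state $\mathbf S$ and on all the actions. It observes only the value of this payoff. To find a direction of improvement, it adds a sine wave to its action and looks for that wave in its payoff. All nodes do so at once, so each must separate its own signal from nonlinear mixtures of the others. We ask how long this separation must take.

- Frihauf, Krstic and Başar [2] developed Nash seeking with sinusoids. Hanif et al. [1] extended it to discrete time and state dependent payoffs. They require the frequencies to be distinct, with none the sum of two others. Under Lipschitz and diagonal dominance assumptions, their Corollary 1 states a convergence time $\acute m^{-1}\log(\Delta_0\acute M/\epsilon)$ for the ODE, with unspecified constants. Kutadinata, Moase and Manzie [3] ease frequency allocation by letting weakly interacting nodes share a signal.

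- The closest work on Lipschitz payoffs is that of Williams [4], for a single objective. It uses rationally independent frequencies, so that the phases fill a torus, and proves a qualitative stability theorem. Lauand and Meyn [5] use number-theoretic frequency design to improve asymptotic rates for smooth problems. Filling an $N$-dimensional torus to precision $\epsilon$ takes time at least $(c/\epsilon)^{N-1}$ by a volume count; see [6] on filling times. Scheinker [7] proves a frequency threshold linear in the dimension for one evenly spaced design, in a sampling problem.

- Babichenko [8] proves exponential query lower bounds for general games, and Nekouei et al. [9] prove lower bounds caused by noisy communication. Our games are instead easy for the randomly perturbed methods that go back to Spall [10] and Liu and Krstic [11]. We know of no earlier superpolynomial lower bound for sinusoidal Nash seeking in such games that covers every choice of frequencies.

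### 1.1 Contribution

Theorem 1 identifies the base of the exponential convergence time for a common amplitude. Up to a factor $1+o(1)$, it is
$$\Lambda(\epsilon)=\min_{m\ge1}\Big(\frac{p_1p_2\cdots p_m}{\epsilon}\Big)^{1/m}\sim L\log L,$$
where $p_1<p_2<\cdots$ are the primes. The construction improves on the base $1/\epsilon$ required by torus filling. The lower bound shows that no frequencies, phases or gains do better. Theorem 2 determines the base within a factor $O(\log L)$ when amplitudes may differ. Corollary 1 shows that, with a common amplitude, a shorter common period causes an error that never disappears.

The lower bounds concern the limiting ODE, as does Corollary 1 of [1]. The construction also works for the stochastic recursion with i.i.d. states and bounded payoffs (Proposition 1).

### 1.2 Structure of the paper

Section 2 describes the algorithm and the proposed frequencies. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

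### 1.3 Notations

| Symbol | Meaning |
|---|---|
| $R_j$ | expected payoff $\mathbb E_{\mathbf S}r_j(\mathbf S,\cdot)$ |
| $G$ | the vector field $(\partial_jR_j)_j$ |
| $\mathbf a_{-j}$ | all coordinates except the $j$th |
| $\mathbb T$, $\Vert\theta\Vert$ | $\mathbb R/\mathbb Z$, and the distance to $0$ in it |
| $e(\theta)$, $\mathbf e_j$ | $\exp(2\pi i\theta)$, and the $j$th unit vector |
| $[\theta]_m$ | the rounded phase $\lfloor m\theta\rfloor/m\in\mathbb T$ |
| $H$, $I$, $\mathrm{TV}$ | entropy, mutual information, total variation distance |

Logarithms are natural. The constants $c,C$ and those in $O(\cdot)$ are absolute unless stated otherwise.

## 2. Problem Formulation and Proposed Frequencies

The nodes seek a state-independent Nash equilibrium $\mathbf a^*$, that is, a profile at which each $a_j^*$ maximizes $R_j(\cdot,\mathbf a^*_{-j})$. Actions are measured from the initial profile.

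### 2.1 Learning algorithm

A *tuning* gives each node a frequency $\omega_j\in(0,1]$, a phase $\phi_j$, an amplitude $b_j\in(0,1]$ and a gain $z_j>0$. Put
$$\theta_j(t)=\omega_jt+\phi_j,\qquad s_j(t)=\sin 2\pi\theta_j(t).$$
With step size $\lambda$, the algorithm of [1] reads
$$a_{j,k}=x_{j,k}+b_js_j(k\lambda),\qquad x_{j,k+1}=x_{j,k}+\lambda z_jb_js_j(k\lambda)\,r_j(\mathbf S_k,\mathbf a_k).\tag{1}$$
Its limiting ODE is
$$a_j=x_j+b_js_j(t),\qquad \dot x_j=z_jb_js_j(t)R_j(\mathbf a).\tag{2}$$
Both start from $\mathbf x=0$. The bound $\omega_j\le1$ fixes the unit of time, since multiplying all gains and frequencies by one number merely rescales time in (2).

### 2.2 Interpretation of the proposed frequencies

Adding a term $h(\mathbf a_{-j})$ to $R_j$ changes no best response, but it can change (2). For example, take $\omega=(1/3,1)$, zero phases and a common amplitude $b$. Then $s_2=3s_1-4s_1^3$. Let
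$$R_1=-\frac{a_1^2}2,\qquad R_2=-\frac{a_2^2}2+h(a_1),\qquad h(a_1)=\frac b9\Big(\frac{3a_1}b-\frac{4a_1^3}{b^3}\Big)\quad(|a_1|\le b).$$
The slope of $h$ is at most one, and the equilibrium is $0$. Yet the averaged field vanishes at $(0,1/9)$ for every $b$.

Node $j$ is safe from this effect if some time shift rotates its phase by a multiple of $1/p$ that is not an integer, and nearly fixes all other phases. Distinct prime periods give such shifts exactly, but large primes are expensive. Widely separated frequencies give them approximately, at a cost of $1/\epsilon$ per separation. We combine the two.

Define
$$\Psi(y)=\sum_{p\le y}\log(y/p)=\int_2^y\frac{\pi(v)}v\,dv,$$
where $\pi(\cdot)$ counts primes. Since $\Psi(y)=\max_m\sum_{i\le m}\log(y/p_i)$ for $y\ge2$, the number $\Lambda=\Lambda(\epsilon)$ is the solution of $\Psi(\Lambda)=L$. Put $m=\pi(\Lambda)$ and $P=p_1\cdots p_m$. Then $P/\epsilon=\Lambda^m$. The prime number theorem gives
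$$\Psi(y)\sim y/\log y,\qquad \Lambda\sim L\log L,\qquad m\sim L.$$

Let $\delta=1/\lceil C_0/\epsilon\rceil$, with $C_0$ a large absolute constant, and let $\Gamma=P/\delta$. Split the nodes into groups $l=0,\dots,\bar l$ of size $m$, the last possibly smaller. Give the $i$th node of group $l$ the frequency
$$\omega=\frac1{p_i\,\Gamma^{\,l}}.\tag{3}$$

## 3. Main results

Let $\mathcal G_N$ be the class of games with smooth expected payoffs $R_j:\mathbb R^N\to\mathbb R$ that satisfy the following quantitative versions of the assumptions of [1].

**Assumption A1 (Lipschitz payoffs).** On $[-3,3]^N$, we have $|R_j|\le10$ and $\|\nabla R_j\|_2\le10$.

**Assumption A2 (Diagonal dominance).** Everywhere, $\partial_j^2R_j\ge-2$ and $\partial_j^2R_j+\sum_{i\ne j}|\partial_i\partial_jR_j|\le-1$.

**Assumption A3 (Initial gap).** The equilibrium satisfies $\|\mathbf a^*\|_\infty\le1$.

By A2, for $0<\eta\le1/2$ the map $\mathbf x\mapsto\mathbf x+\eta G(\mathbf x)$ contracts the sup norm by the factor $1-\eta$. Hence the equilibrium exists and is unique.

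**Definition 1 (Convergence time).** A tuning *converges by time $T$* if, for every game in $\mathcal G_N$, the solution of (2) exists for all $t\ge0$ and
$$\|\mathbf x(t)-\mathbf a^*\|_\infty\le\epsilon\qquad\text{for all }t\ge T.$$
Let $T_N(\epsilon)$ be the infimum of such $T$ over all tunings. Let $T_N^{=}(\epsilon)$ be the infimum over tunings with $b_1=\dots=b_N$.

The tuning may depend on $N$ and $\epsilon$. Our lower bounds hold a fortiori for the Euclidean distance used in [1].

### 3.1 Convergence time of the ODE

**Theorem 1 (Common Amplitude).** *There are $\epsilon_0,C>0$ such that, for $\epsilon\le\epsilon_0$ and $N\ge L$,*
$$\big|\log T_N^{=}(\epsilon)-N\log\Lambda(\epsilon)\big|\le C\Big(\frac{N\log^2L}{L}+L\Big).\tag{4}$$
*The upper bound is attained by the frequencies (3), with any phases.*

Thus $T_N^=(\epsilon)^{1/N}\sim L\log L$ as $L\to\infty$ and $N/L\to\infty$. The estimate (4) also covers a fixed small $\epsilon$ and arbitrarily large $N$.

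**Theorem 2 (Arbitrary Amplitudes).** *For $\epsilon\le\epsilon_0$ and $N\ge L$,*
$$(cL)^N\le T_N(\epsilon)\le (CL\log L)^N.$$

Both lower bounds use only games of the form
$$R_j(\mathbf a)=-\tfrac12(a_j-a_j^*)^2+h_j(\mathbf a_{-j}).$$
In these games each node has a dominant action, and the Jacobian of $G$ is minus the identity.

**Corollary 1 (Periodic Perturbations).** *Let $\epsilon\le\epsilon_0$ and $N\ge L$. Suppose that a tuning has a common amplitude, and that its sinusoids have a common period $T_0$ with*
$$\log T_0<N\log\Lambda(\epsilon)-C\Big(\frac{N\log^2L}{L}+L\Big).$$
*Then for some game in $\mathcal G_N$, the solution of (2) either blows up or satisfies $\|\mathbf x(t)-\mathbf a^*\|_\infty>\epsilon$ at arbitrarily late times.*

For example, the frequencies $\omega_j=(N+j)/(2N)$ meet the conditions of [1] and have common period $2N$. For large $N$, no common amplitude and no gains bring their worst-case error below $\epsilon_0$. The game depends on the tuning, so this does not contradict estimates whose constants depend on the game.

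### 3.2 Convergence of the stochastic recursion

**Proposition 1 (Random States).** *Let $\epsilon\le\epsilon_0$ and $N\ge L$. Suppose that the expected game is in $\mathcal G_N$, the states are i.i.d., and $|r_j|\le10$ on $[-3,3]^N$. With parameters depending only on $N$ and $\epsilon$, each scheme below has $\|\mathbf x_k-\mathbf a^*\|_\infty\le\epsilon$ with probability at least $1-\epsilon$, at a prescribed step $k$.*

*(i) The recursion (1) with frequencies (3) and $\lambda=1/2$, where $\log k\le N\log\Lambda+O(N/L+L+\log N)$.*

*(ii) The recursion (1) with the sines replaced by independent fair signs, where $k=O(\epsilon^{-6}L\log(N/\epsilon))$.*

Part (ii) is a routine estimate for the method of [10]. We include it for comparison and have not optimized it.

## 4. Numerical Example: Periods Built from Primes

Take groups of three nodes and $\delta=1/100$, so that $\Gamma=3000$. Six nodes then have the periods
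$$2,\ 3,\ 5,\qquad 6000,\ 9000,\ 15000.$$
A shift by $10$ rotates the second phase by $1/3$, fixes the first and third, and moves the others by at most $1/600$. A shift by $30000$ rotates the fifth phase by $1/3$ and fixes all the others.

The best group size grows slowly with the accuracy:

| $\epsilon$ | group size $m$ | largest prime | $\Lambda(\epsilon)$ |
|---|---|---|---|
| $10^{-2}$ | 5 | 11 | 11.8 |
| $10^{-3}$ | 7 | 17 | 17.5 |
| $10^{-6}$ | 12 | 37 | 37.4 |

These values illustrate the main term of (4). We have not computed $\epsilon_0$ or $C$.

## 5. Concluding remarks

**Work Presented:** Under A1–A3, no tuning of (2) avoids a time exponential in $N$ at small accuracy. For a common amplitude, the frequencies (3) attain the optimal base asymptotically.

**Class of Functions:** Assumptions A1–A3 do not bound higher derivatives of $R_j$ in $\mathbf a_{-j}$. At a fixed amplitude, bounding finitely many of them does not remove the exponential cost (Remark 1 in Appendix A). If they are bounded and the amplitude may also shrink with $N$, our lower bounds do not apply.

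**Achievable Bounds:** For unequal amplitudes, a factor $\log L$ in the base remains open. We have not treated filters, time-varying tunings, or lower bounds for the recursion (1) itself.

## Appendix A. Lower Bounds

Throughout, $\epsilon$ is small, $N\ge L$, and a tuning converges by time $T$. Terms $o(1)$ tend to zero with $\epsilon$, uniformly in everything else. We may assume
$$\log T\le2N\log L,\tag{5}$$
since otherwise both lower bounds hold. The proof has four steps.

- Convergence prevents the other actions from predicting $s_j$.
- After a few nodes are removed, even the other rounded phases cannot predict the phase of $j$.
- This gives each remaining node a rotation that nearly preserves a joint law of the phases.
- A rotation of order $q$ contributes entropy $\log q$. Nodes whose orders share a prime factor contribute entropy of order $L$ each. The total entropy is at most about $\log T$.

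### A.1 Convergence limits correlation

**Lemma 1.** *(i) For every $j$, we have $\omega_jT\ge1$ and $b_j\ge1/T$.*

*(ii) There are smooth functions $w_i:\mathbb T\to\mathbb R$, within $O(\epsilon)$ of $\sin2\pi\theta$ in $C^2$, with the following property. For every $j$, every $t_0$, and every smooth $h$ with $|h|\le b_j$ and $\|\nabla h\|_2\le1$,*
$$\Big|\frac1T\int_{t_0}^{t_0+T}s_j(t)\,h\big((b_iw_i(\theta_i(t)))_{i\ne j}\big)\,dt\Big|\le C\epsilon b_j.\tag{6}$$

*Proof.* Drop the index $j$, and put $g=zb$ and $\kappa=g/(2\pi\omega)$. We use four kinds of games in $\mathcal G_N$.

First give each node the payoff $-1-a^2/2$. During a half period on which $s\ge0$, the variable $x$ falls by at least $2\kappa$. Taking this half period after time $T$ gives $\kappa\le\epsilon$.

Next give each node the payoff $-(a-1)^2/2$. Until $x$ first reaches $1/2$, the variable $\zeta=1/(x-1)$ satisfies
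$$|\zeta|\le2,\qquad \dot\zeta=\tfrac g2s(1+bs\zeta)^2.$$
It moves from $-1$ to $-2$ by time $T$, so $1\le\kappa+4gbT$. Therefore
$$gbT\ge1/5,\qquad \omega bT\ge1/(10\pi\epsilon).\tag{7}$$
This proves (i).

Now give each node the payoff $-a^2/2$. The variable $y=x/b$ satisfies
$$dy/d\theta=-\pi\kappa b\,s(y+s)^2.$$
For $|y|\le1$, its period map is $y\mapsto(1-\pi\kappa b)y+O((\kappa b)^2)$. This map is increasing and sends an interval $[-C\kappa b,C\kappa b]$ into itself. So the iterates of $0$ converge, and $y$ approaches a periodic solution $\bar y(\theta)=O(\epsilon)$. The equation also gives $\bar y',\bar y''=O(\epsilon)$. Define $w=\sin2\pi\theta+\bar y$.

Finally, add $h(\mathbf a_{-j})$ to the payoff of node $j$ in the last game. The equilibrium and the other nodes' trajectories do not change. For $t\ge T$ we have $|x|\le\epsilon$. Put $\chi=-\kappa\cos2\pi\theta$, so that $\dot\chi=gs$, and now let $\zeta=x/(1-x\chi/2)$. Then $\zeta=O(\epsilon)$ and
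$$\dot\zeta=\frac{gs\,(h-bsx-b^2s^2/2)}{(1-x\chi/2)^2}=gsh-\tfrac12gb^2s^3+O(gb\epsilon).$$
Integration over any interval of length $D$ after time $T$ gives
$$\Big|\frac1D\int sh\,dt\Big|\le C\Big(\epsilon b+\frac{\epsilon}{gD}+\frac{b^2}{\omega D}\Big).\tag{8}$$
For $D=T$, the right side is $O(\epsilon b)$ by (7). Dirichlet's approximation theorem gives times $t_n\to\infty$ with $\omega t_n\to0$ in $\mathbb T^N$. Start the interval at $t_0+t_n$ and let $n\to\infty$ to obtain (6). ∎

### A.2 Scales and entropy estimates

We treat both theorems together by choosing a resolution $M$ and a *level* $\ell_i$ for each node.

- For Theorem 1, put $M=\lfloor L^{-8}/\epsilon\rfloor$ and $\ell_i=0$.
- For Theorem 2, put $M=\lfloor\epsilon^{-1/6}\rfloor$ and $\ell_i=\lfloor\log(1/b_i)/(4\log M)\rfloor$.

Let $n=1+\max_i\ell_i$. For integers $\Delta\ge0$, let $\sigma_\Delta=L^{-7}M^{-1-4\Delta}$. In both cases,
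$$(n-1)\log M\le\tfrac14\log T,\qquad b_i\sigma_{\ell_j-\ell_i}\ge L\epsilon b_j\quad\text{if }\ell_i\le\ell_j.\tag{9}$$
In the second case this follows from $b_i\ge1/T$ and $b_i/b_j\ge M^{4(\ell_j-\ell_i)-4}$. For Theorem 1 alone, the reader may take $n=1$ and $\Delta=0$ everywhere below.

We use Pinsker's inequality $2\,\mathrm{TV}^2\le D_{\mathrm{KL}}$ and the following elementary facts; see [12] for background. Here $H_2$ is the binary entropy and $\beta\le1/2$.

**(F1)** If $X$ has at most $q$ values and can be guessed from $Y$ with error probability at most $\beta$, then $H(X|Y)\le H_2(\beta)+\beta\log q$. This is Fano's inequality.

**(F2)** Suppose $(X,Y)$ and $(X',Y')$ are within $\beta$ in total variation, and $X,X'$ take values in a set of size $q$. Then
$$|H(X|Y)-H(X'|Y')|\le H_2(\beta)+\beta\log q.$$
To see this, couple the pairs and condition on whether they agree.

**(F3)** Let $V$ be uniform on $[0,T']$ with $T'\ge T$. Each $\omega_iV$ has density between $1/2$ and $2$ on $\mathbb T$, because $\omega_iT'\ge1$. If all $m_i\le q$, the vector $([\omega_iV]_{m_i})_i$ has at most $1+NqT'$ values, because each coordinate jumps at most $qT'$ times.

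### A.3 From sines to phases

A sine determines its phase only up to a reflection. The next lemma shows that this ambiguity helps few nodes.

Let $u$ be uniform on $[0,T]$. An *item* is a pair $v=(i,\Delta)$ with $0\le\Delta<n-\ell_i$, and its *stage* is $\ell_i+\Delta$. Put
$$X_{i,\Delta}=[\omega_iu]_{M^{1+\Delta}}.$$
For a set $\mathcal C$ of nodes, write
$$\mathcal X_j(\mathcal C)=\big(X_{i,\ell_j-\ell_i}:\ i\in\mathcal C\setminus\{j\},\ \ell_i\le\ell_j\big).$$

**Lemma 2.** *There is a set $\mathcal C$ of at least $N-O(N\log L/L)$ nodes such that every $j\in\mathcal C$ satisfies*
$$\mathbb E\,\big|\mathbb E[e(X_{j,0})\mid\mathcal X_j(\mathcal C)]\big|\le1/2.\tag{10}$$

*Proof.* Start with all nodes. While some node violates (10) for the current set, delete it. We must bound the number of deletions.

Order the items by stage. Within a stage, list first those with $\Delta\ge1$, then the items $(j,0)$ of surviving nodes, and then those of deleted nodes in reverse order of deletion. For a deleted node $j$, every variable used at its deletion precedes $v=(j,0)$. Jensen's inequality gives
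$$\mathbb E\,\big|\mathbb E[e(X_v)\mid X_{<v}]\big|>1/2.\tag{11}$$

Let $t_0$ be uniform on $[0,T]$ and let the $Z_v$ be standard Gaussians, all independent of each other and of $u$. Write $s_j$ for $s_j(t_0+u)$, and put
$$Y_{i,\Delta}=w_i(\theta_i(t_0+u))+\sigma_\Delta Z_{i,\Delta},$$
$$I_v=I(X_{<v};Y_v\mid Y_{<v},t_0),\qquad H_v=H(X_v\mid X_{<v},Y_{\le v},t_0).$$
The chain rule gives
$$H(X_{\le v}\mid Y_{\le v},t_0)=H(X_{<v}\mid Y_{<v},t_0)-I_v+H_v.$$
Summing over $v$, we obtain
$$\sum_vI_v\le\sum_vH_v.\tag{12}$$
This is a form of the conservation law for directed information [13].

*Step 1: each deleted node contributes a constant to the left side.* Let $j$ be deleted and $v=(j,0)$. Fix $t_0$, and let $f(Y_{<v})$ be the sign of $\mathbb E[s_j\mid Y_{<v},t_0]$. Define the smooth function
$$F(\mathbf a_{-j})=\mathbb E_Z\,f\big((a_i/b_i+\sigma_\Delta Z_{i,\Delta})_{(i,\Delta)<v}\big).$$
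Every item here has $i\ne j$ and $\Delta\le\ell_j-\ell_i$. Differentiate the Gaussian density and apply Cauchy–Schwarz. By (9),
$$\|\nabla F\|_2\le\max_i\Big(\sum_{0\le\Delta\le\ell_j-\ell_i}(b_i\sigma_\Delta)^{-2}\Big)^{1/2}\le\frac2{L\epsilon b_j}.$$
So (6) applies to $h=\frac12L\epsilon b_jF$. Averaging over $t_0$ gives
$$\mathbb E\,\big|\mathbb E[s_j\mid Y_{<v},t_0]\big|=O(1/L).\tag{13}$$

On the other hand,
$$\mathbb E[s_j\mid X_{<v},t_0]=\operatorname{Im}\big(e(\theta_j(t_0))\,\mathbb E[e(\omega_ju)\mid X_{<v}]\big).$$
Let $\varsigma$ be the sign of this quantity. The phase $\theta_j(t_0)$ is independent of $u$ and has density at least $1/2$. Hence (11) gives
$$\mathbb E[\varsigma s_j]\ge\pi^{-1}(1/2-2\pi/M)\ge1/7.$$

Let $\bar Y$ be $Y_v$ clipped to $[-1,1]$, so that $\mathbb E|\bar Y-s_j|=o(1)$. Then $\mathbb E[\varsigma\bar Y]\ge1/7-o(1)$. If $X_{<v}$ and $Y_v$ are made conditionally independent given $(Y_{<v},t_0)$, the same expectation becomes $o(1)$, by (13). The two laws are therefore at least $1/16$ apart in total variation. Their relative entropy is $I_v$, so $I_v\ge1/128$.

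*Step 2: the terms $H_v$ with $v=(j,0)$.* Let $\mathcal L$ be the list of values of $X_v$ whose conditional probability given $X_{<v}$ is at least $M^{-1/2}$. Then $|\mathcal L|\le M^{1/2}$, and Markov's inequality gives
$$\mathbb P(X_v\notin\mathcal L)\le2H(X_v\mid X_{<v})/\log M.$$
Let $\mathcal E$ be the event that all of the following hold:

1. $|Z_v|\le L$.
2. $\theta_j(t_0+u)$ is at distance at least $L^{-3}$ from $\pm1/4$.
3. $\omega_ju$ is at distance at least $CL^{-3}/M$ from $M^{-1}\mathbb Z$.
4. No element of $\mathcal L$ is within $2/M$ of $1/2-2\theta_j(t_0)-X_v$.

By (F3), $\mathbb P(\mathcal E^c)=O(L^{-3})$. For the fourth condition, note that $(\mathcal L,X_v)$ is independent of $t_0$, so the failure probability is $O(M^{-1/2})$.

On $\mathcal E$ we have $|Y_v-s_j|=O(L^{-6}/M)$. The equation $\sin2\pi\vartheta=Y_v$ then has two solutions $\vartheta$ and $1/2-\vartheta$, one of which is within $O(L^{-3}/M)$ of $\theta_j(t_0+u)$. Subtract $\theta_j(t_0)$ from both and round at resolution $M$. This gives two candidates determined by $(Y_v,t_0)$. By the third condition, one equals $X_v$. By the fourth, the other is outside $\mathcal L$.

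Thus on $\mathcal E$, a candidate in $\mathcal L$ must be $X_v$. If neither candidate is in $\mathcal L$, then $X_v\notin\mathcal L$ and one bit specifies it. Conditioning on the indicator of $\mathcal E$ gives
$$H_v\le O(L^{-2})+O(L^{-1})\,H(X_v\mid X_{<v}).$$
The last entropies sum to at most $H((X_{j,0})_j)$, which is $O(N\log L)$ by (F3) and (5). So these terms contribute $O(N\log L/L)$ to (12).

*Step 3: the terms with $v=(i,\Delta)$ and $\Delta\ge1$.* The known pair $(X_{i,\Delta-1},t_0)$ confines $\theta_i(t_0+u)$ to an arc of length $M^{-\Delta}$. The function $w_i$ has two critical points, and $|w_i'|$ is at least a constant times the distance to them.

Outside an event of probability $O(M^{-\Delta})$, we therefore have $|w_i'|\ge cM^{-\Delta}$ on the whole arc, and also $|Z_v|\le M^\Delta$. Then $Y_v$ locates the phase within $O(M^{2\Delta}\sigma_\Delta)=O(M^{-1-2\Delta})$. By (F3), this determines $X_v$ with error probability $O(M^{-\Delta})$. By (F1), $H_v=O(\Delta LM^{-\Delta})$. These terms sum to $O(NL/M)$.

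The right side of (12) is thus $O(N\log L/L)$. By Step 1, so is the number of deletions. ∎

### A.4 Approximately invariant rotations

The next lemma uses the entropy increment argument for random walks due to Kaimanovich and Vershik [14].

**Lemma 3.** *Let $X$ be a random vector in a product of finite subgroups of $\mathbb T$. Let $\Sigma$ be the sum of $k$ independent copies of $X$, where $k$ is independent and uniform on $\{0,\dots,k_0-1\}$. Suppose the $j$th subgroup has order $M$ and $\mathbb E|\mathbb E[e(X_j)\mid X_{-j}]|\le1/2$. Then some $\alpha_j$ with $\|\alpha_j\|\ge1/8$ satisfies*
$$\mathrm{TV}(\Sigma,\Sigma+\alpha_j\mathbf e_j)\le10\sqrt{2\log M/k_0}.$$

*Proof.* Let $\xi$ be the difference of two conditionally independent samples of $X_j$ given $X_{-j}$. Then
$$\mathbb E\cos2\pi\xi=\mathbb E\big|\mathbb E[e(X_j)\mid X_{-j}]\big|^2\le1/2,$$
so $\mathbb P(\|\xi\|\ge1/8)\ge1/10$.

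Condition on the coordinates other than $j$ in all the copies $X^{(1)},X^{(2)},\dots$. Let $\mu_k$ be the conditional law of $X_j^{(1)}+\dots+X_j^{(k)}$, and let $\mu_k^\alpha$ be its translate by $\alpha$. The increments
$$\eta_k=\mathbb EH(\mu_{k+1})-\mathbb EH(\mu_k)=\mathbb E\,D_{\mathrm{KL}}\big(\mu_k^{X_j^{(k+1)}}\,\big\|\,\mu_{k+1}\big)$$
are nonnegative and sum to at most $\log M$.

Apply Pinsker's inequality to two conditionally independent samples of $X_j^{(k+1)}$. The triangle inequality gives
$$\mathbb E\,\mathrm{TV}(\mu_k,\mu_k^\xi)\le\sqrt{2\eta_k},$$
where $\xi$ is independent of $\mu_k$ and its law does not depend on $k$. The other coordinates of the sum are fixed by the conditioning. By convexity of total variation and Cauchy–Schwarz, the function $\alpha\mapsto\mathrm{TV}(\Sigma,\Sigma+\alpha\mathbf e_j)$ has mean at most $\sqrt{2\log M/k_0}$ under the law of $\xi$. Restricting to $\|\xi\|\ge1/8$ proves the lemma. ∎

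Set
$$k_0=\lceil L^{11}\rceil,\qquad Q=\lceil L^2\rceil,\qquad M_1=\lfloor M/L^{14}\rfloor.$$
For each stage $\ell$, let $\mathcal C_\ell=\{i\in\mathcal C:\ell_i\le\ell\}$. Apply Lemma 3 to $(X_{i,\ell-\ell_i})_{i\in\mathcal C_\ell}$, and call the sum $\Sigma_\ell$. By (10), each $j\in\mathcal C$ of level $\ell$ has a rotation $\alpha_j$ with $\|\alpha_j\|\ge1/8$ and
$$\mathrm{TV}(\Sigma_\ell,\Sigma_\ell+\iota\alpha_j\mathbf e_j)=O(L^{-3})\qquad\text{for all integers }0\le\iota\le Q.\tag{14}$$

Let $q_j$ be the least positive integer $q<Q$ with $\|q\alpha_j\|\le1/M_1$. If there is none, put $q_j=Q$. In either case $q_j\ge2$. For each prime $p<Q$, put
$$J_p=\{j\in\mathcal C:\ q_j<Q,\ p\mid q_j\},$$
and let $K=K(p)$ be the largest integer with $p^K\le M_1/L^3$. Then
$$K\log p=\log M-O(\log L).\tag{15}$$

**Lemma 4.** *There are numbers $E_\ell\ge0$ with $\sum_\ell E_\ell=O(N/L^2)$ for which the following holds. Let $V$ be uniform on $[0,T']$ with $T'\ge L^{14}T$. Fix a stage $\ell$. For $i\in\mathcal C_\ell$, let $\Xi_i=[\omega_iV]_{m_i}$, where $1\le m_i\le M_1^{1+\ell-\ell_i}$. Let $B\subset\mathcal C_\ell$ consist of nodes of level $\ell$.*

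*(a) If $m_j=M_1$ for all $j\in B$, then*
$$H(\Xi_B\mid\Xi_{\mathcal C_\ell\setminus B})\ge\sum_{j\in B}\log q_j-E_\ell.$$

*(b) If $B\subset J_p$ and $m_j=p^K$ for all $j\in B$, then*
$$H(\Xi_B\mid p\,\Xi_B,\ \Xi_{\mathcal C_\ell\setminus B})\ge|B|\log p-E_\ell.$$

In (b), multiplication by $p$ in $\mathbb T$ erases the first base-$p$ digit.

*Proof.* Take $\Sigma_\ell$ independent of $V$. Put $W=(\omega_iV)_{i\in\mathcal C_\ell}+\Sigma_\ell$ and $\Xi_i'=[W_i]_{m_i}$. The vector $W$ inherits (14), and each coordinate has density at most $2$. We first prove the inequalities for $\Xi'$.

For (a), fix $j\in B$ and add $\iota\alpha_j\mathbf e_j$ to $W$, with $\iota$ independent and uniform on $\{0,\dots,q_j-1\}$. The $q_j$ shifts are more than $1/M_1$ apart. Given $W$, the rounded $j$th coordinate therefore has entropy $\log q_j$. By (14) and (F2),
$$H(\Xi'_j\mid\Xi'_{-j})\ge\log q_j-O(L^{-2}).$$

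For (b), $\alpha_j$ is within $1/(q_jM_1)$ of a fraction with denominator $q_j$. The fraction is reduced, by minimality of $q_j$. Since $p\mid q_j$, every multiple of $1/p$ is within $1/M_1$ of some $\iota\alpha_j$ with $0\le\iota<q_j$. So adding an independent uniform multiple of $1/p$ to $W_j$ changes the law of $\Xi'$ by
$$O(L^{-3})+O(p^K/M_1)=O(L^{-3}).$$
This operation makes the first digit of $W_j$ uniform and leaves its other digits unchanged. By (F2),
$$H(\Xi'_j\mid p\,\Xi'_j,\Xi'_{-j})\ge\log p-O(L^{-2}).$$
The chain rule now gives (a) and (b) for $\Xi'$, with error $O(|B|/L^2)$.

It remains to pass from $\Xi'$ to $\Xi$. Let $U\le k_0T$ be the sum of the copies of $u$ used in $\Sigma_\ell$. With $\Delta=\ell-\ell_i$, we have
$$\|W_i-\omega_i(V+U)\|\le k_0M^{-1-\Delta}.$$
The two roundings at resolution $m_i$ thus differ with probability $O(L^{-3-14\Delta})$. By (F1), each has entropy $O(2^{-\Delta}L^{-2})$ given the other. Replacing one family by the other changes the entropies in (a) and (b) by at most a constant times the sum of these bounds.

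Finally, $\mathrm{TV}(V+U,V)\le k_0T/T'=O(L^{-3})$. By (F2), replacing $V+U$ by $V$ costs $O(|B|/L^2)$. So we may take
$$E_\ell=CL^{-2}\sum_{i\in\mathcal C_\ell}2^{\ell_i-\ell}.\qquad∎$$

### A.5 Proof of the lower bounds in Theorems 1 and 2

Choose a prime $p<Q$ for which $d=|J_p|$ is largest. Let $2\le y\le Q$. Each node with $q_j<y$ belongs to some $J_{p'}$ with $p'\le q_j$. Hence
$$\sum_{j\in\mathcal C}\log q_j\ge|\mathcal C|\log y-d\,\Psi(y).\tag{16}$$

We next show that a large $d$ also forces large entropy. Let $V$ be uniform on $[0,L^{14}T]$. Let $\mathcal D$ be the array containing the first $K(n-\ell_j)$ base-$p$ digits of $\omega_jV\in\mathbb T$, for each $j\in J_p$. Write $\mathcal D_\nu$ for its digits in position $\nu$.

Suppose $K(n-\ell-1)<\nu\le K(n-\ell)$. Only nodes of level at most $\ell$ have digits in positions $\nu$ and later. For such a node $i$, these are among the first $K(1+\ell-\ell_i)$ digits of $\omega_ip^{\nu-1}V$. Apply Lemma 4(b) to the uniform variable $p^{\nu-1}V$, with $m_i=p^{K(1+\ell-\ell_i)}$ and $B=\{j\in J_p:\ell_j=\ell\}$. Since conditioning reduces entropy,
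$$H(\mathcal D_\nu\mid\mathcal D_{>\nu})\ge|B|\log p-E_\ell.$$
Each stage accounts for $K=O(L)$ positions. Summing over $\nu$ gives
$$H(\mathcal D)\ge dK\log p-O(N/L).\tag{17}$$
By (F3), (5) and (9),
$$H(\mathcal D)\le\log(1+NM^nL^{14}T)=O(N\log L).$$
Together with (15), this yields
$$d=O(N\log L/L).\tag{18}$$

*Arbitrary amplitudes.* Apply Lemma 4(a) to the levels in increasing order, with all $m_i=M_1$. By the chain rule and (F3),
$$\log T+O(L+\log N)\ge\sum_{j\in\mathcal C}\log q_j-O(N/L^2).$$
Take $y=L$ in (16). By (18), $d\,\Psi(L)=O(N)$. Lemma 2 then gives $\log T\ge N\log L-O(N)$, as Theorem 2 requires.

*Common amplitude.* Here $n=1$ and $K\log p=L-O(\log L)$. Round the nodes of $J_p$ at resolution $p^K$, and the other nodes of $\mathcal C$ at resolution $M_1$. Add (17) to Lemma 4(a) with $B=\mathcal C\setminus J_p$. Using (F3), we obtain
$$\log T+O(L+\log N)\ge dL+\sum_{j\in\mathcal C}\log q_j-O(d\log L+N/L).$$
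Take $y=\Lambda$ in (16). Since $\Psi(\Lambda)=L$, the terms $dL$ cancel. Lemma 2 and (18) give
$$\log T\ge N\log\Lambda-O\Big(\frac{N\log^2L}{L}+L\Big).$$
Here we used $\log N=O(N\log L/L)$, which holds for $N\ge L$. ∎

*Proof of Corollary 1.* Suppose that in every game the solution exists and is eventually within $\epsilon$ of the equilibrium. The bound $\kappa\le\epsilon$, the construction of the $w_i$, and (8) for late intervals all remain valid. In (8), let $D$ tend to infinity through multiples of $T_0$. By periodicity, we obtain (6) with $T=T_0$.

Also $\omega_jT_0\ge1$. The argument for a common amplitude uses only this inequality and Lemma 1(ii). So its conclusion holds for $T_0$, contrary to the hypothesis. ∎

**Remark 1 (Smoother Payoffs).** Fix an integer $k\ge2$ and a common amplitude $b$. Suppose convergence is required only in the games of Lemma 1 whose terms $h$ have derivatives of orders $1,\dots,k$ of operator norm at most one. Put $\tilde\epsilon=\epsilon^{1/k}/b$ and $\tilde L=\log(1/\tilde\epsilon)$, and run Sections A.2–A.5 with these parameters. Inequality (6) is used only to prove (13). There the function $h=c_k(\tilde L\tilde\epsilon b)^kF$ is admissible for a small constant $c_k$, and it gives the bound $O_k(1/\tilde L)$. Thus the lower bound of Theorem 1 holds with $\tilde\epsilon$ in place of $\epsilon$, provided $\tilde\epsilon$ is small in terms of $k$ and $N\ge\tilde L$.

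## Appendix B. Upper Bounds

### B.1 Proof of the upper bounds in Theorems 1 and 2

Use the frequencies (3). Let $P_l$ be the product of the primes used in group $l$. For a node $j$ in group $l$ with prime $p$, define the integer $\tau_j=\Gamma^lP_l/p$. Since $\Gamma\le C\Lambda^m$ and every prime used is at most $\Lambda$,
$$1/\omega_j\le p\tau_j\le D_0:=\Gamma^{\bar l}P_{\bar l}\le C^{N/m}\Lambda^N.$$

The shift $\tau_j$ acts on the phases as follows.

- The number $\omega_j\tau_j=P_l/p^2$ is a nonzero multiple of $1/p$ modulo one.
- For any other node $i$ in the same or an earlier group, $\omega_i\tau_j$ is an integer.
- For a node $i$ with prime $p'$ in a later group $l'$, we have $0<p\,\omega_i\tau_j\le\delta\,\Gamma^{l+1-l'}/p'$.

In particular, $\omega_j$ is neither another frequency nor a sum of two others, so the conditions of [1] hold. Since $\sum_{p'}p'^{-2}<1/2$, we also get
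$$\sum_{k=0}^{p-1}s_j(t+k\tau_j)=0,\qquad\|\mathbf s_{-j}(t+k\tau_j)-\mathbf s_{-j}(t)\|_2\le2\pi\delta\quad(0\le k<p).\tag{19}$$

Choose
$$b_j=b=\delta,\qquad D=ND_0/\delta^5,\qquad \gamma=\delta^3/\sqrt N,\qquad z_j=\gamma/(b^2D).$$
Fix $\mathbf x\in[-5/2,5/2]^N$, and write $\langle\cdot\rangle$ for the average over any interval of length $D$. Put $h(t)=R_j(x_j,\mathbf x_{-j}+b\mathbf s_{-j}(t))$. Assumption A2 gives $\|\nabla G_j\|_1\le3$, so
$$R_j(\mathbf x+b\mathbf s)=h+bs_jG_j(\mathbf x)+O(b^2).\tag{20}$$

A shift by $k\tau_j$ changes $\langle s_jh\rangle$ by $O(D_0/D)$. Average over $0\le k<p$ and use (19) and A1. This gives $\langle s_jh\rangle=O(\delta^2)$. Also $\langle s_j^2\rangle=1/2+O(D_0/D)$. Hence
$$b^{-1}\langle s_jR_j(\mathbf x+b\mathbf s)\rangle=\tfrac12G_j(\mathbf x)+O(\delta).$$

During one such interval, each coordinate of the solution moves by at most $10\gamma/b$. The solution thus moves by at most $10\delta^2$ in Euclidean norm, which changes $R_j$ by $O(\delta^2)$. Consequently
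$$\mathbf x(t+D)=\mathbf x(t)+\tfrac\gamma2G(\mathbf x(t))+O(\gamma\delta)\tag{21}$$
in the sup norm. The contraction noted in Section 3 gives
$$\|\mathbf x(kD)-\mathbf a^*\|_\infty\le(1-\gamma/2)^k+O(\delta).$$

By induction, this estimate keeps $\mathbf x$ in $[-5/2,5/2]^N$ and the actions in $[-3,3]^N$, as the preceding bounds require. The constant in $O(\delta)$ does not depend on $C_0$. So for large $C_0$, the error is at most $\epsilon$ at all times after $O(L/\gamma)$ intervals. Therefore
$$\log T_N^=(\epsilon)\le\log(CDL/\gamma)\le N\log\Lambda+O(N/L+L+\log N).$$
This proves the upper bound in Theorem 1. The one in Theorem 2 follows from $T_N\le T_N^=$ and $N\ge L$. ∎

### B.2 Proof of Proposition 1

(i) Use the same tuning, with blocks of $2D$ steps. The shifts $\tau_j$ preserve the sampling grid. Since $\omega_j\le1/2$, a geometric sum gives $\langle s_j^2\rangle=1/2+O(D_0/D)$ for the discrete average. The bound on movement within a block holds because $|r_j|\le10$.

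Thus (21) holds whenever the block average of $s_j(r_j-R_j)$ is at most $\delta^2$ in absolute value for every $j$. These terms are bounded martingale differences, once we stop the process if the actions leave $[-3,3]^N$. By the Azuma–Hoeffding inequality, one node fails in one block with probability at most
$$2e^{-c\delta^4D}\le2e^{-cN/\delta}.$$
A union bound over $N$ nodes and $O(L/\gamma)$ blocks completes the proof.

(ii) With independent signs, (20) shows that the conditional mean of $s_jr_j$ is $bG_j(\mathbf x_k)+O(b^2)$. Take $b=\delta$ and blocks of $D=\lceil C\delta^{-4}\log(N/\epsilon)\rceil$ steps. Choose the gains so that $\lambda z_jb^2D=\gamma$, where now $\gamma=\delta^2$.

Within a block, $\mathbf x$ and $G(\mathbf x)$ change by $O(\delta)$ in the sup norm. The same concentration argument gives (21), with $\gamma$ in place of $\gamma/2$, in all of the first $O(L/\gamma)$ blocks with probability at least $1-\epsilon$. The number of steps is $O(DL/\gamma)=O(\epsilon^{-6}L\log(N/\epsilon))$. ∎
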